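# A Short Proof of the Weak Second-Order Optimality Condition under MFCQ and Weak Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Martínez and Schuverdt proved that a local minimizer of a twice continuously differentiable nonlinear program satisfies the weak second-order necessary condition, provided that the Mangasarian-Fromovitz and Weak Constant Rank conditions hold. We give a short, self-contained proof, valid for every Lagrange multiplier. A determinant defines a differential operator that annihilates the active constraints, and hence any smooth penalty built from them. Applying this operator twice at the minimizers of a penalty function gives the second-order inequality in one line. No feasible arc is constructed, and the inverse function, implicit function and constant rank theorems are not used.

**Key words:** Nonlinear programming, Second-order optimality conditions, Weak Constant Rank, Penalty functions.

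## 1 Introduction

Second-order necessary conditions help to distinguish minimizers from other stationary points. The condition usually attained by algorithms asks that the Hessian of the Lagrangian be positive semidefinite on the subspace orthogonal to the gradients of the active constraints. The Mangasarian-Fromovitz Constraint Qualification (MFCQ) [10] provides Lagrange multipliers at a local minimizer, but it may happen that none of them has this property [5].

Andreani, Martínez and Schuverdt [4, Theorem 3.1] showed that it is enough to add the Weak Constant Rank (WCR) condition. In their terminology, every local minimizer satisfies

$$\text{WRSP or not-(MFCQ and WCR)},$$

where WRSP is the semidefiniteness property just described. Their proof uses a penalty function that is not twice differentiable. It requires a lemma on the generalized Hessian of that function, a lemma on the approximation of tangent vectors, and a passage to the limit in the Hessian along convergent multiplier estimates.

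Andreani, Echagüe and Schuverdt [1, Theorem 3.2] later showed that, at a local minimizer that satisfies WCR, the property holds for every multiplier, if any exists; see also [9]. The shortest earlier proof known to us is the one described in [6, Section 2]. It takes the existence of multipliers as known, obtains a twice differentiable feasible arc from the Constant Rank Theorem, and differentiates along that arc. The difficulty then lies in the construction of the arc. Ribeiro and Sachine [13] gave a self-contained construction based on the Inverse Function Theorem. Arcs are also the tool in the recent work [2].

We show that the arc is unnecessary. We start from the classical penalty proof of the existence of multipliers, due to McShane [12], and add one observation. Under WCR, a Jacobian determinant defines a first-order differential operator $D$ that vanishes on every smooth function of the active constraints. Thus $D$ removes both the penalty term from the penalized objective and the multiplier terms from the Lagrangian, and neither term needs to be estimated. The whole proof uses only compactness, determinants, the rules of differentiation and the optimality conditions for unconstrained minimization.

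Section 2 contains the definitions, and Section 3 contains the entire proof. In Section 4 the same operator is applied to the Augmented Lagrangian method of [4]. Section 5 compares the proof with earlier ones and identifies the borrowed ingredients. Section 6 closes the paper.

**Notation.** We write $t_+=\max\{0,t\}$ and $\|\cdot\|$ for the Euclidean norm. The Jacobian matrix of a vector field $v$ is $v'$.

## 2 Definitions

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$.

Fix a feasible point $x^*$, and number the inequality constraints so that $g_1,\dots,g_q$ are those that vanish at $x^*$. Let $c=(c_1,\dots,c_{m+q})$ list the *active* constraints $h_1,\dots,h_m,g_1,\dots,g_q$, in any order, and put

$$T=\{d\in\mathbb R^n \mid \nabla c_i(x^*)^{\mathrm T}d=0 \text{ for all } i\}.$$

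A pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^q_+$ is a *multiplier* at $x^*$ if the Lagrangian

$$L=f+\sum_{i=1}^m\lambda_ih_i+\sum_{j=1}^q\mu_jg_j$$

satisfies $\nabla L(x^*)=0$. Inactive constraints receive the coefficient zero and are omitted. The point $x^*$ has the *Weak Reduced Semidefiniteness Property* (WRSP) if there is a multiplier for which

$$d^{\mathrm T}\nabla^2L(x^*)\,d\ge 0\quad\text{for all } d\in T. \tag{2}$$

*MFCQ* holds at $x^*$ if the relations $\sum_i\lambda_i\nabla h_i(x^*)+\sum_{j\le q}\mu_j\nabla g_j(x^*)=0$ and $\mu\ge0$ force $(\lambda,\mu)=0$.

*WCR* holds at $x^*$ if the family $\nabla c_1(x),\dots,\nabla c_{m+q}(x)$ has the same rank $r$ for all $x$ in an open neighborhood $U$ of $x^*$.

## 3 Proof of the necessary condition

**Lemma 3.1.** *Assume that WCR holds at $x^*$, and let $d\in T$. There is a $C^1$ vector field $v$ such that $v(x^*)=d$ and $\nabla c_i(x)^{\mathrm T}v(x)=0$ for all $i$ and all $x\in U$.*

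*Proof.* If $d=0$, take $v=0$. Otherwise, order the $c_i$ so that $\nabla c_1(x^*),\dots,\nabla c_r(x^*)$ are linearly independent, and complete them to a basis of the hyperplane $d^\perp$ with vectors $e_{r+1},\dots,e_{n-1}$. Define $v(x)$ by

$$z^{\mathrm T}v(x)=\det\big(z,\nabla c_1(x),\dots,\nabla c_r(x),e_{r+1},\dots,e_{n-1}\big)\quad\text{for all } z\in\mathbb R^n .$$

The entries of $v$ are polynomials in the first derivatives of $c$, so $v$ is $C^1$. If $x\in U$ and $z=\nabla c_i(x)$, the first $r+1$ columns are dependent by WCR, and the determinant vanishes. At $x^*$ it vanishes exactly when $z\in d^\perp$. Hence $v(x^*)$ is a nonzero multiple of $d$, and it remains to rescale $v$ by a constant. □

Given this field, write $Du=\nabla u^{\mathrm T}v$. For $u$ of class $C^2$, the function $D^2u=D(Du)$ is continuous, and the product rule gives

$$D^2u=v^{\mathrm T}(\nabla^2u)\,v+\nabla u^{\mathrm T}v'v. \tag{3}$$

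The last term vanishes at critical points of $u$. Moreover, $Dc_i=0$ on the open set $U$ for every $i$, so the chain rule gives

$$D^2(\psi\circ c)=D(\psi\circ c)=0\ \text{ on } U,\quad\text{for every $C^2$ function }\psi. \tag{4}$$

**Theorem 3.1.** *Let $x^*$ be a local minimizer of (1).*

*(a) If MFCQ holds at $x^*$, then a multiplier exists.*

*(b) If WCR holds at $x^*$, then every multiplier satisfies (2).*

*In particular, if both conditions hold, then $x^*$ satisfies WRSP.*

*Proof.* Take a closed ball $B$ centered at $x^*$ on which the inactive constraints are negative and $f(x)\ge f(x^*)$ for all feasible $x$. Define the $C^2$ functions

$$F(x)=f(x)+\|x-x^*\|^4,\qquad P(x)=\sum_{i=1}^m h_i(x)^2+\sum_{j=1}^q g_j(x)_+^3 .$$

Let $x^k$ minimize $F+kP$ on $B$, so that $F(x^k)+kP(x^k)\le f(x^*)$. Since $F$ is bounded on $B$ and $P\ge0$, every limit point $z$ of $\{x^k\}$ has $P(z)=0$ and $F(z)\le f(x^*)$. Thus $z$ is feasible and $F(z)\le f(z)$, which forces $z=x^*$. Hence $x^k\to x^*$, and for large $k$ the point $x^k$ is an unconstrained local minimizer of $F+kP$.

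(a) For large $k$,

$$\nabla F(x^k)+\sum_{i=1}^m 2k\,h_i(x^k)\nabla h_i(x^k)+\sum_{j=1}^q 3k\,g_j(x^k)_+^2\,\nabla g_j(x^k)=0.$$

Divide by the norm of the vector of coefficients, including the coefficient $1$ of $\nabla F$, and take limits along a subsequence. This gives a unit vector $(\alpha,\lambda,\mu)$, with $\alpha\ge0$ and $\mu\ge0$, such that

$$\alpha\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla h_i(x^*)+\sum_{j=1}^q\mu_j\nabla g_j(x^*)=0.$$

MFCQ excludes $\alpha=0$, so $(\lambda,\mu)/\alpha$ is a multiplier.

(b) Let $L$ be the Lagrangian of any multiplier, let $d\in T$, and let $D$ be the operator associated with $d$. For large $k$, the function $F+kP$ has zero gradient and positive semidefinite Hessian at $x^k\in U$, so (3) gives $D^2(F+kP)(x^k)\ge0$. Both $P$ and $L-f$ are $C^2$ functions of $c$, so $D^2$ annihilates them on $U$, by (4). Therefore

$$0\le D^2(F+kP)(x^k)=D^2F(x^k)\ \longrightarrow\ D^2f(x^*)=D^2L(x^*)=d^{\mathrm T}\nabla^2L(x^*)\,d .$$

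The limit uses that $F-f$ has zero gradient and zero Hessian at $x^*$. The last equality is (3), with $\nabla L(x^*)=0$ and $v(x^*)=d$. □

## 4 Application to the Augmented Lagrangian iterates

The last display in the proof of Theorem 3.1 works equally well with approximate minimizers and other penalties. This yields the convergence theorem of [4] as a by-product.

Algorithm 4.1 of [4] uses bounded sequences $\{\lambda^k\}\subset\mathbb R^m$ and $\{\mu^k\}\subset\mathbb R^p_+$, penalty parameters $\rho_k>0$ and tolerances $\varepsilon_k\to0$. Given its iterate $x^k$, put $J_k=\{j\mid g_j(x^k)\ge-\mu_j^k/\rho_k\}$ and

$$\varphi_k=f+\frac{\rho_k}{2}\sum_{i=1}^m\Big(h_i+\frac{\lambda_i^k}{\rho_k}\Big)^2+\frac{\rho_k}{2}\sum_{j\in J_k}\Big(g_j+\frac{\mu_j^k}{\rho_k}\Big)^2 .$$

The conditions imposed on $x^k$ in [4] are equivalent to

$$\|\nabla\varphi_k(x^k)\|\le\varepsilon_k,\qquad \nabla^2\varphi_k(x^k)+\varepsilon_kI\ \text{ is positive semidefinite}. \tag{5}$$

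For $k\ge1$, let $\sigma_k$ be the largest of the numbers $|h_i(x^k)|$ and $|\max\{g_j(x^k),-\mu_j^k/\rho_k\}|$, and let $\sigma_0$ be the initial infeasibility. With fixed $0<\tau<1<\gamma$, the algorithm sets $\rho_{k+1}=\rho_k$ if $\sigma_k\le\tau\sigma_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Theorem 4.1.** *Let $x^*$ be a feasible limit point of a sequence generated by this algorithm, and assume that WCR holds at $x^*$. Then every multiplier at $x^*$ satisfies (2). If MFCQ also holds at $x^*$, then a multiplier exists.*

*Proof.* We work along a subsequence converging to $x^*$. For $j\in J_k$ we have both $g_j(x^k)\ge-\mu_j^k/\rho_k$ and $g_j(x^k)\ge-\sigma_k$. The first bound tends to zero if $\rho_k\to\infty$. Otherwise $\rho_k$ is eventually constant, and the second bound tends to zero. Hence, for large $k$, the set $J_k$ contains only constraints that are active at $x^*$, and $\varphi_k-f$ is a $C^2$ function of $c$.

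Let $d\in T$. By (3), (4) and (5), for large $k$,

$$D^2f(x^k)=D^2\varphi_k(x^k)\ge-\varepsilon_k\big(\|v(x^k)\|^2+\|v'(x^k)v(x^k)\|\big).$$

Thus $D^2f(x^*)\ge0$, and $D^2f(x^*)=d^{\mathrm T}\nabla^2L(x^*)d$ for every multiplier, as before.

Finally, the coefficients of the vectors $\nabla g_j(x^k)$ in $\nabla\varphi_k(x^k)$ are nonnegative. Under MFCQ, the normalization in the proof of Theorem 3.1(a) therefore produces a multiplier. □

This contains [4, Theorem 4.1]. Convergence results under other constraint qualifications can be found in [2, 3].

## 5 Comparisons and a Counterexample

The statement of Theorem 3.1 is known [1, 4, 10], and so are several ingredients of its proof.

- The penalty sequence and part (a) follow McShane [12]. The quartic term is taken from [4], and raising the exponent to smooth a penalty is a standard device.
- Lemma 3.1 is a relative of [4, Lemma 3.1]. The projection formula used there would also give a $C^1$ field near $x^*$, although only its continuity is exploited in [4].
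- The determinant in Lemma 3.1 is the classical generalized cross product. Tangent vector fields are a traditional means of producing feasible arcs [7], and second-derivative tests without multipliers are known for regular equality constraints; see, for example, [8].

The step that we have not found elsewhere is to apply the field twice to the penalized function, so that the penalty vanishes identically.

Compared with [4], this removes the lemma on generalized Hessians, the expansion of the Hessian of the penalty, and every use of multiplier estimates in the second-order argument. It also gives (2) for every multiplier, and not only for limits of those estimates.

Compared with the proof by arcs, it removes the $C^2$ Inverse Function Theorem, the constant rank normal form, and the change of variables that yields the arc [13, Lemmas 2.1 and 2.2]. One determinant takes their place, and no nonlinear system or differential equation is solved. In addition, a proof by arcs must still establish or cite the existence of multipliers under MFCQ. Here one sequence gives both conclusions.

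WCR is used only once, to make the determinant vanish. The following example, of a familiar type [6, 13], shows what happens without it.

**Counterexample 5.1.** *WCR cannot be replaced by MFCQ in Theorem 3.1(b).*

Take $n=2$, $m=0$ and

$$f(x)=x_2,\qquad g_1(x)=-x_2,\qquad g_2(x)=-x_1^2-x_2,\qquad x^*=(0,0).$$

The point $x^*$ is a minimizer and satisfies MFCQ. The rank of the gradients is $1$ at $x^*$ and $2$ whenever $x_1\ne0$. For $d=(1,0)$ and $c_1=g_1$, the determinant gives $D=\partial/\partial x_1$, but $Dg_2=-2x_1$ is not identically zero near $x^*$. The multipliers are the vectors $\mu\ge0$ with $\mu_1+\mu_2=1$, and $d^{\mathrm T}\nabla^2L(x^*)d=-2\mu_2$. So (2) fails whenever $\mu_2>0$.

## 6 Final Remarks

Under WCR, the Lagrangian quadratic form in a direction $d\in T$ equals $D^2f(x^*)$, a number defined without multipliers. Since $D^2$ ignores the penalty, this number is nonnegative at a local minimizer by the second-derivative test for unconstrained problems. MFCQ serves only to guarantee that a multiplier exists.

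It was conjectured in [4], and proved by Mascarenhas [11], that a local minimizer satisfying MFCQ still has WRSP when the rank increases by at most one near $x^*$. Our argument does not cover that extension. As Counterexample 5.1 shows, the multiplier must then be chosen.
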